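# The Price of Position: Minimax Individual Regret of Federated Multi-armed Bandits on Every Communication Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

In a federated multi-armed bandit (FMAB), $N$ agents on a graph observe different local rewards and seek the arm, out of $K$, with the best network-wide average. Existing bounds charge all agents alike for the graph, through its diameter or spectral gap. We ask what an agent must pay for its own position. For every connected graph and every horizon $T\ge K$, we prove that the minimax individual regret of agent $j$ is
$$\Theta\big(\sqrt{KT/N}+\Phi_j\big)$$
with universal constants. Here $\Phi_j$ is the mean distance from $j$ after all distances are rounded down to $\lfloor\log_2K\rfloor$ optimally chosen values. With two arms it is a weak-$\ell_1$ norm of the distances. With many arms and a long horizon it is, up to constants, the reciprocal of closeness centrality. One algorithm attains this rate for all agents at once. It also has a logarithmic gap-dependent bound, whose graph term we match from below for every gap vector, up to a constant rescaling of the gaps.

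## 1 INTRODUCTION

In the FMAB problem, the value of an arm is the average of its local means over all agents, and messages travel one edge per time slot. An agent therefore has to act before it has heard from everyone whose rewards define its objective.

Zhang et al. [2025] give an elimination algorithm, `DRRB-bandit`, whose leading regret term enjoys the full $N$-fold speed-up. They motivate individual regret by noting that agents differ in their access to information. Their upper bound is nevertheless the same for all agents. It contains the number of arms times the diameter $D$, and the number of arms times the inverse spectral gap. Their lower bounds do not involve the graph. This suggests a question:

*How much regret does a given agent incur because of where it sits?*

The answer depends only on the distribution of distances from that agent. Bounded rewards limit the influence of any group of agents to its share of the population, so a small remote group can hide only small gaps. Remote groups at several distances can mislead an agent one after another, but each of them uses up a constant fraction of the remaining arms. Hence about $\log K$ distance scales count.

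**Table 1:** Individual regret of agent $j$, up to universal constants, for $T\ge K$. Here $\Lambda=\sum_{i:\Delta_i>0}\log(2KT)/(N\Delta_i)$, $\lambda_2$ is the second eigenvalue of the gossip matrix, and $Q\in\{1,\sqrt N\}$. The terms $G_j$ and $\Phi_j$ are defined in Section 2.

| Result | Gap-dependent | Worst case |
|---|---|---|
| `DRRB-bandit` [Zhang et al., 2025] | $\Lambda+D\sum_i\Delta_i+\frac{QK}{1-\lambda_2}$ | $\sqrt{\frac{KT\log T}{N}}+KD+\frac{QK}{1-\lambda_2}$ |
| Qiu et al. [2026], adversarial losses | | $\tilde O\Big(\sqrt{\frac{KT}N}+\frac{\sqrt T}{(1-\lambda_2)^{1/4}}\Big)$ |
| `GBE` (this paper) | $\Lambda+G_j(\Delta/20)$ | $\sqrt{KT/N}+\Phi_j$ |
| Lower bound, all algorithms | $G_j(\Delta)$ | $\sqrt{KT/N}+\Phi_j$ |
| Lower bound, synchronous algorithms | | $\min\{T,K+D\}$ |

**Related works.** Gossip algorithms for heterogeneous rewards include Zhu et al. [2021], Zhang et al. [2025] and, on random graphs, Liu et al. [2025]. The last paper also proves a group lower bound of order $\sum_i\log T/\Delta_i$ for Gaussian rewards. Yi and Vojnović [2023] and Qiu et al. [2026] treat adversarial losses in terms of the spectral gap, and we follow them in sampling arms at random to estimate global means. Placing the decisive data far from the learner is a standard lower-bound device [Scaman et al., 2019]. Peng [2026] uses it on broom graphs for non-stationary bandits.

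With homogeneous rewards, individual regret can be made independent of the graph [Barnea et al., 2025]. In that setting Landgren et al. [2016] asked how an agent's performance relates to standard centrality measures. We obtain such a relation for heterogeneous rewards.

The closest single-agent ideas come from delayed feedback. Lancewicki et al. [2021] widen confidence intervals by the fraction of missing observations, and Schlisselberg et al. [2025] obtain a delay penalty involving the mean gap. Our algorithm also borrows a leader [Wang et al., 2020], halving by medians [Even-Dar et al., 2006], and confidence levels that relax near the horizon [Audibert and Bubeck, 2009].

**Contributions.**

- We determine each agent's minimax regret up to universal constants and attain it for all agents simultaneously (Corollary 1).
- We identify the gap-dependent cost of the graph (Theorems 1 and 3). It never exceeds the *mean* distance times the *mean* gap, and no spectral term is needed.
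- We show that synchronous round-robin sampling must pay for both $K$ and $D$ (Theorem 5), which can be polynomially worse than optimal.

Section 2 states the problem, Section 3 the algorithm and Section 4 the results. Section 5 gives examples. Full proofs are in the appendices.

## 2 PROBLEM DESCRIPTION

There are $K\ge2$ arms and $N\ge2$ agents on a connected undirected graph of diameter $D$. In slot $t\le T$, agent $j$ pulls an arm $A_j(t)$ and observes an independent reward in $[0,1]$, with mean $\mu_{i,j}$ if the arm is $i$. It may then send its neighbors messages of any size, which arrive before the next slot. Agents know the graph, $K$ and $T$.

The global mean of arm $i$ is $\mu_i=\frac1N\sum_j\mu_{i,j}$, and its gap is $\Delta_i=\max_{i'}\mu_{i'}-\mu_i$. We write $\operatorname{avg}_S$ for the average over $i\in S$. All constants in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

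**Individual regret:** $R_j=\mathbb E\sum_{t\le T}\Delta_{A_j(t)}$. Its minimax value $R_j^\star$ is the infimum over algorithms of the supremum over instances. The infimum includes algorithms in which all other agents work solely for $j$.

**Group regret:** $\sum_jR_j$. Our upper bounds extend to it by summation.

**Communication cost:** the number of pairs $(j,t)$ such that agent $j$ sends in slot $t$.

**Distance profile:** Let $d_j(v)=\max\{1,\operatorname{dist}(j,v)\}$ and, for real $t\ge0$,
$$f_j(t)=\tfrac1N\,|\{v:d_j(v)\ge t\}|.$$
This is the fraction of agents whose rewards cannot influence $A_j(t)$. With $m=\lfloor\log_2K\rfloor$, define
$$\Phi_j=\max_{0=t_0\le t_1\le\dots\le t_m\le T}\ \sum_{l=1}^m(t_l-t_{l-1})f_j(t_l),\tag{1}$$
where the $t_l$ are integers. This is the largest area of an $m$-step staircase under $f_j$. Equivalently, round each $d_j(v)$ down to the grid $\{t_0,\dots,t_m\}$ and average over $v$. With $\bar d_j=\frac1N\sum_v\min\{T,d_j(v)\}$, we have
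$$1\le\Phi_j\le\bar d_j\le D,\qquad tf_j(t)\le\Phi_j\quad(0\le t\le T).\tag{2}$$

Finally, let $h_\Delta(x)$ be the average gap of the arms with $\Delta_i\le x$. It is nondecreasing in $x$, at most $x$, and $h_\Delta(1)$ is the mean gap. Put
$$G_j(\Delta)=\sum_{t=1}^Th_\Delta\big(f_j(t)\big).\tag{3}$$

## 3 ALGORITHM

The algorithm has three difficulties to overcome.

1. Waiting for every agent costs $D$. We estimate means on a ball whose radius grows with time, and treat the rest of the network as a bounded bias.
2. Following the biased empirical leader can be wrong at every distance scale. We play uniformly on nested candidate sets, which limits the damage to $O(\log K)$ scales.
3. A union bound over arms costs a factor $\sqrt{\log K}$. Halving avoids this factor but needs many round trips, which distant agents cannot make. We query distant agents once and nearby agents repeatedly.

### 3.1 GROWING-BALL ELIMINATION (`GBE`)

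**Coordinator.** Let $\rho_j$ be the largest integer $t$ with $f_j(t)\ge1/2$, a median distance. An agent $o$ minimizing $\rho_o$ acts as coordinator. At the start of slot $u$ it issues *instruction* $u$, a rule for drawing a random arm. The instruction travels down a shortest-path tree, and agent $v$ executes it in slot $u+d_o(v)$ with fresh private randomness. Before its first instruction, an agent pulls uniformly among all arms.

The coordinator keeps a candidate set $S$. The default instruction is to pull uniformly from $S$.

**Surveys.** The procedure $\mathrm{Survey}(B,U,n,s)$ takes arms $B\subseteq S$, agents $U$, an integer $n$, and a real $s>0$ with $|B|s\le Nn$. It issues $n$ identical instructions. Each says to pull and *record* each arm of $B$ with probability $s/(Nn)$, and otherwise to follow the default.

The recorded rewards of agents in $U$ are summed up the tree. They reach $o$ within $2\max_{v\in U}d_o(v)$ further steps, during which $o$ issues the default. For each $i\in B$ the survey returns
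$$Y_i=\min\Big\{\frac{|U|}N,\ \frac1s\,(\text{sum of the recorded rewards of arm $i$ in }U)\Big\}.$$
This estimates $\mu_i(U)=\frac1N\sum_{v\in U}\mu_{i,v}$. If $U$ is empty, the survey takes no time and returns zeros.

**Epochs.** Epoch $k=0,\dots,\lfloor\log_2T\rfloor$ consists of $\tau_k=2^k$ instructions and has candidate set $S_k$. Let $H=\lceil\log_2K\rceil+1$, $L=\log(2KT)$ and $\ell_k=1+\log(T/\tau_k)$. Define two balls and the population shares that they miss:
$$U_k=\{v:d_o(v)<\tau_k/8\},\qquad b_k=1-|U_k|/N,$$
$$V_k=\{v:d_o(v)<\tau_k/(16H)\},\qquad g_k=1-|V_k|/N.$$
With $\Phi_{\min}=\min_j\Phi_j$, define two confidence radii and a deterministic budget:
$$\sigma_k=6\sqrt{\frac{|S_k|L}{N\tau_k}},\qquad\tilde\sigma_k=\sqrt{\frac{96K(\ell_k+g_kH)}{N\tau_k}},\qquad\beta=\Phi_{\min}+\sum_k\tau_k\tilde\sigma_k.$$

> **Algorithm 1** `GBE` (for the coordinator)
>
> Let $S_0$ contain all arms. In epoch $k$, apply the first rule that fits, and fill the rest of the epoch with default instructions.
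>
> 1. If $|S_k|=1$, set $S_{k+1}=S_k$.
> 2. *(Threshold epoch.)* If $\sum_{l\le k}\tau_l\sigma_l\le\beta$, obtain $Y$ from $\mathrm{Survey}\big(S_k,U_k,\frac{\tau_k}4,\frac{N\tau_k}{4|S_k|}\big)$ and set
> $$S_{k+1}=\{i\in S_k:\ Y_i\ge\max\nolimits_{i'\in S_k}Y_{i'}-3(b_k+\sigma_k)\}.$$
> 3. *(Median epoch.)* Otherwise compute $S_{k+1}$ with Algorithm 2.

All threshold epochs precede all median epochs.

### 3.2 LARGEST-MEDIAN FILTER (`LMF`)

The filter halves the candidate set down to one arm and uses the largest median it sees as an estimate of the best mean. It then returns to the first set whose median was close to that estimate. The output may contain poor arms, but they form a small fraction of it, which is enough for uniform play.

> **Algorithm 2** `LMF` (in epoch $k$, with $\epsilon=b_k+\tilde\sigma_k$)
>
> 1. Obtain $Y^{\rm far}$ from $\mathrm{Survey}\big(S_k,U_k\setminus V_k,\frac{\tau_k}4,\frac{N\tau_k}{4K}\big)$. Set $B_0=S_k$.
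> 2. For $r=0,\dots,H-1$:
>    - Obtain $Y^r$ from $\mathrm{Survey}(B_r,V_k,n_r,s_r)$, where $n_r=\big\lceil\frac{\tau_k}{16}(\frac34)^r\big\rceil$ and $s_r=\frac{\tilde\sigma_k}{\epsilon}\cdot\frac{N\tau_k}{32K}(\frac32)^r$.
>    - Give each $i\in B_r$ the score $z_i^r=Y_i^{\rm far}+Y_i^r$.
>    - Let $B_{r+1}$ be the $\lceil|B_r|/2\rceil$ highest-scoring arms, and let $\theta_r$ be their lowest score.
> 3. Let $\theta=\max_r\theta_r$, and let $r^\ast$ be the first $r$ with $\theta_r\ge\theta-8\epsilon$.
> 4. Return $S_{k+1}=\{i\in B_{r^\ast}:z_i^{r^\ast}\ge\theta-8\epsilon\}$.

Appendix B checks that all surveys are admissible and fit in their epoch.

## 4 REGRET ANALYSIS

The *cost* of an instruction is the expected gap of the arm it draws. Let $c_k=\tau_k\operatorname{avg}_{S_k}\Delta_i$ and $\gamma_k=\min_{i\in S_k}\Delta_i$. The next lemma replaces the usual confidence interval.

**Lemma 1.** *Condition on the start of a median epoch $k$, and let $\epsilon=b_k+\tilde\sigma_k$. There is a random variable $\Xi_k\ge0$ with $\mathbb E\,\Xi_k\le40\tau_k\tilde\sigma_k/T$ such that:*

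*(a) $\operatorname{avg}_{S_{k+1}}(\Delta_i-\gamma_k-14\epsilon)_+\le2\Xi_k$;*

*(b) $\gamma_{k+1}\le\gamma_k+16\Xi_k$.*

*Moreover, (c) the expected cost of the epoch is at most $c_k+O(\tau_k\tilde\sigma_k)$.*

The proof is in Appendix C.1.

### 4.1 UPPER BOUNDS

**Theorem 1** (Regret upper bound)**.** *`GBE` satisfies the following for all agents $j$ simultaneously.*

*(i) If the optimal arm is unique, then*
$$R_j=O\Big(\sum_{i:\Delta_i>0}\frac{\log(2KT)}{N\Delta_i}+G_j(\Delta/20)\Big).$$

*(ii) If $T\ge K$, or if $NT\ge KH^6$, then on every instance*
$$R_j=O\big(\sqrt{KT/N}+\Phi_j\big).$$

*For all parameters, (ii) holds with $\sqrt{KTH/N}$ in place of $\sqrt{KT/N}$.*

*Proof sketch.* Apart from statistical errors, a candidate at time $t$ has gap $O(f_j(t/64))$. While the candidate set keeps its size within a factor of two, each arm contributes its share of one rectangle under $f_j$. The size can halve only $\log_2K$ times, which gives the staircase. For (i), the budget $\beta$ runs out only on instances where the gap-dependent bound is already $\Omega(\beta)$. See Appendix C.2.

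**Theorem 2** (Communication cost)**.** *`GBE` has communication cost $O(N\log K\log(2T))$, and each message holds $O(K)$ numbers.*

*Proof.* An epoch needs one broadcast of $S_k$ and at most $H+1$ surveys. For each survey, an agent forwards its description once and sends the sums of its subtree at most once. ∎

### 4.2 LOWER BOUNDS

The lower bounds allow shared randomness and unlimited communication.

**Theorem 3** (Every gap vector)**.** *Fix a graph, an agent $j$, and $\Delta\in[0,1]^K$ with $\min_i\Delta_i=0$. For every algorithm there is an instance with deterministic rewards, whose gaps are a permutation of $\Delta$, on which $R_j\ge G_j(\Delta)$. Moreover,*
$$\Phi_j/2\le\sup_\Delta G_j(\Delta)\le4\Phi_j.$$

**Theorem 4** (General lower bound)**.** *For every graph and agent,*
$$R_j^\star\ge\max\Big\{\frac{\Phi_j}2,\ \frac1{24}\min\big\{T,\sqrt{KT/N}\big\}\Big\}.$$

The second term is the usual statistical bound (see Barnea et al. [2025]).

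**Corollary 1** (Minimax individual regret)**.** *If $T\ge K$ or $NT\ge KH^6$, then*
$$R_j^\star=\Theta\big(\sqrt{KT/N}+\Phi_j\big),$$
*and `GBE` attains this order for all agents at once. For $K=2$ we have $\Phi_j=\max_{t\le T}tf_j(t)$. For $K\ge D$ we have $\bar d_j/4\le\Phi_j\le\bar d_j$.*

Call an algorithm *synchronous* if, on every instance, all agents almost surely pull the same arm in every slot. This is the property of round-robin algorithms used in Theorem 4 of Zhang et al. [2025].

**Theorem 5** (Synchronous algorithms)**.** *Every synchronous algorithm has an instance on which all agents have*
$$R_j\ge\tfrac12\min\big\{T,\ \max\{\lfloor K/2\rfloor,\lceil D/2\rceil\}\big\}.$$

**Remark 1.** The graph term of Theorem 1(i) is $O(\Phi_j)$ by Theorem 3, and at most $D\,h_\Delta(1)$ by (3). The simpler reading given in the introduction should be taken in this sense: the term is bounded both by the mean distance and by the diameter times the mean gap. We do not claim a bound by the product of the two means.

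**Remark 2.** Theorems 1(i) and 3 evaluate $G_j$ at gap vectors that differ by a factor of 20, so they need not agree at one fixed $\Delta$. Corollary 1 has no such qualification.

**Remark 3.** If $NT\le K$, then $R_j^\star=\Theta(T)$ by Theorem 4. The only range not settled up to constants is therefore $T<K<NT<KH^6$. There our bounds differ by at most $O(\sqrt{\log K})$.

## 5 EXAMPLES

We evaluate the bounds on three graphs in place of simulations.

**Two equal cliques joined by an edge.** Here $\Phi_j\le3$, so the bottleneck costs only a constant. For any symmetric gossip matrix, the test vector equal to $\pm1$ on the two cliques gives $1-\lambda_2\le4/N$. The spectral term in the bound for `DRRB-bandit` is thus $\Omega(KN)$.

**A star with a tail.** Attach a path of $\lfloor\sqrt N\rfloor$ agents to the hub of a star, and take $K=T=\lfloor\sqrt N\rfloor$. Agents in the star have $\bar d_j\le4$, so `GBE` gives them regret $O(1)$. Every synchronous algorithm gives them worst-case regret $\Omega(\sqrt N)$.

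**A graph with many scales.** Take a path $j=v_0,v_1,\dots,v_{2^n-1}$, and attach $M2^{n-k}$ leaves to $v_{2^k-1}$ for $k=0,\dots,n$. Let $T\ge\max\{K,2^n\}$ and $M\ge KT$. Counting gives $\frac1{4t}\le f_j(t)\le\frac3t$ for $1\le t\le2^n$, and $f_j$ vanishes beyond $2^n$. Since $KT/N\le1$,
$$R_j^\star=\Theta\big(\min\{\log K,\log D\}\big).$$
Thus no graph parameter that ignores $K$ can replace $\Phi_j$ in Corollary 1.

## 6 CONCLUSION

An agent's position costs it the area of the best $\lfloor\log_2K\rfloor$-step staircase under its distance profile, and all agents can achieve their own optimum together. Our algorithm uses two-way links and knowledge of the graph. We leave open whether the same constants-only guarantee survives on unknown or directed graphs, as well as the range in Remark 3.

## References

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

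I. Barnea, T. Lancewicki, and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. *NeurIPS*, 2025. arXiv:2411.06501.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.

T. Lancewicki, S. Segal, T. Koren, and Y. Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. *ICML*, 2021.

P. Landgren, V. Srivastava, and N. E. Leonard. On distributed cooperative decision-making in multiarmed bandits. *European Control Conference*, 2016.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

J. Liu, H. Qiu, L. Yang, and M. Xu. Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811, 2025.

Z. Peng. Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824, 2026.

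H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.

K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal convergence rates for convex distributed optimization in networks. *JMLR*, 20, 2019.

O. Schlisselberg, T. Lancewicki, P. Auer, and Y. Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.

P.-A. Wang, A. Proutiere, K. Ariu, Y. Jedra, and A. Russo. Optimal algorithms for multiplayer multi-armed bandits. *AISTATS*, 2020.

J. Yi and M. Vojnović. Doubly adversarial federated bandits. *ICML*, 2023.

H. Zhang, X. Wang, H. Chen, H. Qiu, L. Yang, and Y. Gao. Near-optimal regret bounds for federated multi-armed bandits with fully distributed communication. *UAI*, 2025.

Z. Zhu, J. Zhu, J. Liu, and Y. Liu. Federated bandit: A gossiping approach. *Proc. ACM Meas. Anal. Comput. Syst.*, 5(1), 2021.

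## A APPENDIX / FACTS ABOUT DISTANCE PROFILES

**Lemma 2.** *For every agent $j$ and every $t>0$, we have $d_o(j)\le2\rho_j$ and $f_o(t)\le2f_j(t/4)$.*

*Proof.* More than half of the agents satisfy $d_j(v)\le\rho_j$, and more than half satisfy $d_o(v)\le\rho_o$. Some agent satisfies both, so $d_o(j)\le\rho_o+\rho_j\le2\rho_j$.

If $t\le4\rho_j$, then $2f_j(t/4)\ge1$. Otherwise, $d_o(v)\ge t$ implies $d_j(v)\ge t-2\rho_j\ge t/4$. ∎

For $k\ge5$, let $I_k$ be the set of integers in $(2^{k-6},2^{k-5}]$. Over the epochs, these sets partition an initial segment of $\{1,\dots,T\}$. Since $b_k=f_o(2^{k-3})$, Lemma 2 gives
$$\tau_k\le64|I_k|,\qquad b_k\le2f_j(t)\quad\text{for all }t\in I_k\text{ and all }j.\tag{4}$$

**Lemma 3** (Staircase lemma)**.** *Let $Z_1\supseteq\dots\supseteq Z_{T'}$ be nonempty sets of arms, with $T'\le T$, and let $a>0$. Then*
$$\sum_{t\le T'}\operatorname{avg}_{Z_t}\big[\Delta_i\mathbf 1\{\Delta_i\le af_j(t)\}\big]\le4a\Phi_j.$$

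*Proof.* Split time into at most $m+1$ intervals on which $p=\lfloor\log_2|Z_t|\rfloor$ is constant. Fewer than $2^{p+1}$ arms appear in such an interval $(x,y]$.

If arm $i$ last contributes to this interval in slot $t$, its total contribution is at most $2^{-p}(t-x)\,af_j(t)$. The interval therefore contributes at most $2a\max_{x<t\le y}(t-x)f_j(t)$.

Let $t_1<t_2<\cdots$ be the maximizers for the successive intervals, and let $t_0=0$. The left endpoint of interval $l$ is at least $t_{l-1}$, so the total is at most $2a\sum_l(t_l-t_{l-1})f_j(t_l)$. The first $m$ terms sum to at most $\Phi_j$. A remaining term is at most $\Phi_j$ by (2). ∎

## B APPENDIX / PRELIMINARIES

For the analysis, let the last epoch run to completion. This leaves the first $T$ slots unchanged, and $\sum_k\tau_k\le2T$.

**Lemma 4.** *Condition on the start of a survey with $w=|U|/N>0$. For all $i\in B$ and $x>0$,*
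$$\mathbb P\big(|Y_i-\mu_i(U)|>x\big)\le2e^{-sx^2/(3w)}.$$
*Also, $0\le\mu_i-\mu_i(U)\le1-|U|/N$ for every set $U$.*

*Proof.* The recorded total is a sum of independent $[0,1]$ variables, with mean $s\mu_i(U)$ and variance at most $sw$. By Bernstein's inequality, it deviates from its mean by more than $sx$ with probability at most $2\exp(-sx^2/(2w+2x/3))$. Clipping at $w\ge\mu_i(U)$ can only reduce the error, which proves the claim for $x\le w$. Larger errors are impossible. The last statement holds because local means lie in $[0,1]$. ∎

**Feasibility.** If $U_k\ne\emptyset$, then $\tau_k\ge16$, and the first survey of the epoch takes at most $\tau_k/4+\tau_k/4$ steps. If $V_k\ne\emptyset$, then $H<\tau_k/16$, and the halving surveys take at most $\tau_k/4+H+\tau_k/8<\tau_k/2$ steps.

The first survey is clearly admissible. For $r<H$ we have $|B_r|\le\lceil K2^{-r}\rceil\le2K2^{-r}$. In particular $|B_{H-1}|=1$, and
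$$\frac{|B_r|s_r}N\le\frac{\tilde\sigma_k}{\epsilon}\cdot\frac{\tau_k}{16}\Big(\frac34\Big)^r\le n_r.\tag{5}$$

## C APPENDIX / PROOFS

### C.1 PROOF OF LEMMA 1

We drop the index $k$ where possible. Let $i_0$ be a best arm of $S_k$. Put
$$E=\max_{i\in S_k}|Y_i^{\rm far}-\mu_i(U\setminus V)|,\qquad e_i^r=|Y_i^r-\mu_i(V)|,\qquad[x]=x\mathbf 1\{x>\epsilon\},$$
$$\Xi=[E]+\sum_{r<H}\Big([e_{i_0}^r]\mathbf 1\{i_0\in B_r\}+2\operatorname{avg}_{B_r}[e_i^r]\Big).$$

**Step 1: The mean of $\Xi$.** Empty surveys have no error. Otherwise, apply Lemma 4 with $|U\setminus V|/N\le g\le1$. Since $K\le e^H$, for $x\ge\epsilon\ge\tilde\sigma$ we get
$$\mathbb P(E>x)\le2Ke^{-(\ell+H)x^2/\tilde\sigma^2}\le2e^{-\ell x/\tilde\sigma}.$$
Let $\alpha_r=(3/2)^r$. Conditionally on the start of round $r$, for $i\in B_r$ and all $x>0$,
$$\mathbb P(e_i^r>x)\le2e^{-s_rx^2/3}\le2e^{-\ell\alpha_rx^2/(\tilde\sigma\epsilon)}.\tag{6}$$

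Each of these errors $X$ thus satisfies $\mathbb P(X>x)\le2e^{-\ell\alpha x/\tilde\sigma}$ for $x\ge\epsilon$, with $\alpha=1$ or $\alpha=\alpha_r$. Integrating the tail gives
$$\mathbb E\big(X\mathbf 1\{X>\epsilon\}\big)\le4\epsilon\,e^{-\ell\alpha\epsilon/\tilde\sigma}\le4\tilde\sigma e^{-\ell\alpha},$$
because $ye^{-\ell\alpha y}$ decreases for $y\ge1$. Now $\ell\alpha_r\ge\ell+r/2$ and $\sum_re^{-r/2}\le3$. Hence $\mathbb E\,\Xi\le40\tilde\sigma e^{-\ell}\le40\tau\tilde\sigma/T$.

**Step 2: The largest median estimates $\mu_{i_0}$.** For $i\in B_r$,
$$|z_i^r-\mu_i|\le b+E+e_i^r\le3\epsilon+[E]+[e_i^r].\tag{7}$$
We have $\theta_r\le\operatorname{avg}_{B_{r+1}}z_i^r$ and $|B_{r+1}|\ge|B_r|/2$. So (7) gives $\theta_r\le\mu_{i_0}+3\epsilon+\Xi$ for every $r$.

Next, consider the last round $r<H$ with $i_0\in B_r$. Either $i_0$ is dropped in that round or $B_r=\{i_0\}$. In both cases $\theta_r\ge z_{i_0}^r\ge\mu_{i_0}-3\epsilon-\Xi$. Therefore
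$$|\theta-\mu_{i_0}|\le3\epsilon+\Xi.\tag{8}$$

**Step 3: Parts (a) and (b).** By (7) and (8), each $i\in S_{k+1}$ satisfies
$$\Delta_i-\gamma_k=\mu_{i_0}-\mu_i\le14\epsilon+\Xi+[E]+[e_i^{r^\ast}].$$
The set $S_{k+1}$ contains $B_{r^\ast+1}$, and hence at least half of $B_{r^\ast}$. Averaging proves (a).

Suppose $\Xi\le\epsilon$. Whenever $i_0\in B_r$, we have $z_{i_0}^r\ge\mu_{i_0}-4\epsilon\ge\theta-8\epsilon$. For $r<r^\ast$ this exceeds $\theta_r$, so $i_0$ survives that round. It follows that $i_0\in S_{k+1}$ and $\gamma_{k+1}=\gamma_k$.

If $\Xi>\epsilon$, then (a) gives $\gamma_{k+1}-\gamma_k\le14\epsilon+2\Xi\le16\Xi$. This proves (b).

**Step 4: Part (c).** Let $\nu_i=Y_i^{\rm far}+\mu_i(V)$, so that $|z_i^r-\nu_i|=e_i^r$. Keeping the upper half cannot decrease the average score. Hence
$$\operatorname{avg}_{B_{r+1}}\nu_i\ge\operatorname{avg}_{B_r}\nu_i-3\operatorname{avg}_{B_r}e_i^r.$$
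By (6), $\mathbb E\operatorname{avg}_{B_r}e_i^r\le\epsilon\sqrt{\pi/\alpha_r}$, and these bounds sum to $O(\epsilon)$. Also $|\nu_i-\mu_i|\le b+E$, which has mean $O(\epsilon)$. So, for every $r$,
$$\mathbb E\operatorname{avg}_{B_r}\Delta_i\le\operatorname{avg}_{S_k}\Delta_i+O(\epsilon).$$
The cost of the epoch equals
$$c_k+\sum_r\frac{|B_r|s_r}N\big(\operatorname{avg}_{B_r}\Delta_i-\operatorname{avg}_{S_k}\Delta_i\big),$$
where the sum is absent if $V=\emptyset$. The weights are determined by $|S_k|$, and by (5) they sum to at most $\tau\tilde\sigma/(4\epsilon)$. This proves (c). ∎

### C.2 PROOF OF THEOREM 1

Write $h=h_\Delta$ and
$$\Gamma_j=\sum_{t\le T}h(20f_j(t))=20\,G_j(\Delta/20).$$
Then $h(1)\le\Gamma_j$. Lemma 3 with $Z_t=\{i:\Delta_i\le20f_j(t)\}$ gives $\Gamma_j\le80\Phi_j$.

Let $\mathcal R$ be the total cost of all instructions. We have $d_o(j)\le2\rho_j$, and $f_j(t)\ge1/2$ for $t\le\rho_j$. Hence
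$$R_j\le\min\{T,d_o(j)\}\,h(1)+\mathbb E\mathcal R\le2\Gamma_j+\mathbb E\mathcal R.\tag{9}$$

**Step 1: A good event.** Let $\mathcal E$ be the event that $|Y_i-\mu_i(U_k)|\le\sigma_k$ for all threshold epochs $k$ and all $i\in S_k$. There are at most $KT$ such estimates, and each fails with probability at most $2e^{-3L}$ by Lemma 4. The complement of $\mathcal E$ therefore contributes at most $2T\max_i\Delta_i/(2KT)^2\le h(1)$ to $\mathbb E\mathcal R$.

In a threshold epoch put $\epsilon_k=b_k+\sigma_k$, which is nonincreasing in $k$. On $\mathcal E$ we have $|Y_i-\mu_i|\le\epsilon_k$. By induction,
$$\{i:\Delta_i\le\epsilon_k\}\subseteq S_{k+1}\subseteq\{i:\Delta_i\le5\epsilon_k\}.\tag{10}$$

In Steps 2, 4 and 5, fix an outcome of the threshold epochs that lies in $\mathcal E$. We write $\mathbb E'$ for expectation given this outcome.

**Step 2: $\mathbb E'\mathcal R=O(\beta)$.** Let $\eta_k$ equal $\sigma_k$ in threshold epochs, $\tilde\sigma_k$ in median epochs, and $0$ otherwise. Then $\sum_k\tau_k\eta_k\le2\beta$.

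Set $\Xi_k=0$ outside median epochs. By (10), statements (a) and (b) of Lemma 1 then hold in every epoch with $\epsilon=b_k+\eta_k$. Also $\mathbb E'\sum_k\Xi_k\le40\beta/T$.

Use the inequality
$$\Delta_i\le\Delta_i\mathbf 1\{\Delta_i\le28b_k\}+2(\Delta_i-14b_k)_+.$$
Together with (a), it gives
$$c_{k+1}\le2\tau_k\operatorname{avg}_{S_{k+1}}\big[\Delta_i\mathbf 1\{\Delta_i\le28b_k\}\big]+4\tau_k(\gamma_k+14\eta_k+2\Xi_k).$$
By (b), $\gamma_k\le16\sum_l\Xi_l$. So the second terms sum to $O(\beta)$ in expectation.

The first terms with $k\le4$ sum to $O(1)$. For $k\ge5$, set $Z_t=S_{k+1}$ for $t\in I_k$. Apply (4) and Lemma 3 with $a=56$, at an agent attaining $\Phi_{\min}$. These terms then sum to $O(\Phi_{\min})$ on every outcome.

Finally, $c_0\le1$. An epoch costs exactly $c_k$ unless it is a median epoch, and by (c) the median epochs add $O(\beta)$ in expectation.

**Step 3: Part (ii).** We have $\sum_k\sqrt{\tau_k\ell_k}=O(\sqrt T)$. Lemma 2 and (2) give
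$$g_k=f_o\big(\tau_k/(16H)\big)\le128H\Phi_{\min}/\tau_k.$$
So $g_kH\le1\le\ell_k$ once $\tau_k\ge128H^2\Phi_{\min}$. Using $g_k\le1$ for the earlier epochs, we obtain
$$\beta=O\Big(\Phi_{\min}+\sqrt{KT/N}+\sqrt{KH\min\{T,H^2\Phi_{\min}\}/N}\Big).\tag{11}$$

The last term is always at most $\sqrt{KTH/N}$. It is also at most $\Phi_{\min}+KH^3/N$. If $NT\ge KH^6$, then $KH^3/N\le\sqrt{KT/N}$, and the term is absorbed.

If instead $T\ge K$ and $NT<KH^6$, then $\Phi_{\min}\le N<H^6$. Hence $H^3\Phi_{\min}\le H^9=O(K)=O(T)$, and the term is absorbed again.

With (9) and Steps 1–2, this proves (ii) and the last assertion of the theorem.

**Step 4: The cost of the threshold epochs.** Let $\mathcal C=c_0+\sum c_{k+1}$, where the sum runs over threshold epochs $k$. We show that $\mathcal C=O(\Lambda+\Gamma_j)$, with $\Lambda=\sum_{i:\Delta_i>0}L/(N\Delta_i)$.

First, $c_0=h(1)\le\Gamma_j$. Put $q_k=\tau_k/|S_k|$, which at least doubles in each epoch. We distinguish three types of threshold epoch.

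*Type I: $b_k\ge\sigma_k$.* Let $W=\{i:\Delta_i\le5\epsilon_k\}$. If $S_{k+1}$ contains at least half of $W$, its average gap is at most $2h(5\epsilon_k)$. Otherwise, by (10), more than half of $W$ has gap above $\epsilon_k$, so $5\epsilon_k\le10h(5\epsilon_k)$. In both cases $c_{k+1}\le20\tau_kh(10b_k)$. These costs sum to $O(\Gamma_j)$, by (4) for $k\ge5$ and by $h\le h(1)$ for $k\le4$.

*Type II: $b_k<\sigma_k$ and $|S_{k+1}|\ge|S_k|/8$.* Here $c_{k+1}\le16q_k\sum_{i\in S_{k+1}}\Delta_i$. Each suboptimal $i\in S_{k+1}$ has $\Delta_i\le10\sigma_k$, that is, $q_k\le3600L/(N\Delta_i^2)$. Summing a geometric series for each arm gives $O(\Lambda)$.

*Type III: $b_k<\sigma_k$ and $|S_{k+1}|<|S_k|/8$.* Removed arms have gaps above $\sigma_k$, and retained arms have gaps at most $10\sigma_k$. With the definition of $\sigma_k$, this gives
$$c_k\ge\tfrac78\tau_k\sigma_k,\qquad c_{k+1}\le20\tau_k\sigma_k,\qquad\tau_{k+1}\sigma_{k+1}\le\tfrac12\tau_k\sigma_k.$$
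A maximal run of such epochs starting at $k_0$ contributes at most $40\tau_{k_0}\sigma_{k_0}\le46c_{k_0}$. The term $c_{k_0}$ is either $c_0$ or was counted under Type I or II, and different runs use different terms. This proves the claim.

**Step 5: Part (i).** If there is no median epoch, then $\mathcal R\le\mathcal C$, because by (10) a singleton candidate set contains only the optimal arm.

Otherwise let $\kappa$ be the first median epoch. For $k\le\kappa$ we have $|S_k|\ge2$, so at least half of $S_k$ is suboptimal. Therefore
$$\beta<\sum_{k\le\kappa}\tau_k\sigma_k\le12\sum_{i:\Delta_i>0}\ \sum_{k\le\kappa:\ i\in S_k}\sqrt{q_kL/N}.$$
Let $k(i)$ be the last index in the inner sum. That sum is at most
$$4\sqrt{q_{k(i)}L/N}\le2q_{k(i)}\Delta_i+\frac{2L}{N\Delta_i}.$$
Since $\sum_iq_{k(i)}\Delta_i\le\sum_{k\le\kappa}c_k=\mathcal C$, we obtain $\beta\le24(\mathcal C+\Lambda)$.

In either case, Steps 2 and 4 give $\mathbb E'\mathcal R=O(\Lambda+\Gamma_j)$. With (9) and Step 1, this proves (i). ∎

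### C.3 PROOF OF THEOREM 3

We use a locality property. When rewards are deterministic, induction on $t$ shows that $A_j(t)$ is a function of the random seeds and of the local means of the agents with $d_j(v)<t$.

**The instance.** Order the agents as $v_1,\dots,v_N$ by decreasing $d_j$. Assign the entries of $\Delta$ to the arms by a uniformly random permutation. An arm that receives the entry $x$ pays agent $v_n$ the reward
$$1-\min\{1,(Nx-n+1)_+\}.$$
The subtracted amounts sum to $Nx$. The arm thus has global mean $1-x$ and gap $x$.

**The regret in slot $t$.** An arm with $x\le f_j(t)$ pays $1$ to every agent with $d_j(v)<t$. Condition on the seeds and on the placement of the entries larger than $f_j(t)$. By locality, this determines $A_j(t)$.

If that arm received one of these entries, its gap exceeds $f_j(t)\ge h_\Delta(f_j(t))$. Otherwise its entry is uniform among the remaining ones, and has mean $h_\Delta(f_j(t))$. Summing over $t$, the average of $R_j$ over permutations is at least $G_j(\Delta)$. Some permutation attains at least the average.

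**The supremum.** The upper bound is Lemma 3 with $a=1$ and $Z_t=\{i:\Delta_i\le f_j(t)\}$.

For the lower bound, take an optimal grid in (1) and put $x_l=f_j(t_l)$. Give gap $0$ to one arm, gap $x_l$ to $2^{m-l}$ arms for $l=1,\dots,m$, and gap $x_1$ to the remaining $K-2^m$ arms.

At most $2^{m-l}$ arms have gap below $x_l$, so $h_\Delta(x_l)\ge x_l/2$. By monotonicity, each slot in $(t_{l-1},t_l]$ contributes at least $x_l/2$ to (3). Hence $G_j(\Delta)\ge\Phi_j/2$. ∎

### C.4 PROOFS OF THEOREM 4 AND COROLLARY 1

Theorem 3 gives $R_j^\star\ge\Phi_j/2$. For the other term, let $\delta=\frac16\min\{1,\sqrt{K/(NT)}\}$. Under $\mathbb P_0$, all rewards are Bernoulli with mean $1/2$. Under $\mathbb P_i$, arm $i$ has mean $1/2+\delta$ at every agent.

Let $n_i$ be the number of pulls of arm $i$ in the whole network. The chain rule for relative entropy [Lattimore and Szepesvári, 2020, Lemma 15.1] gives
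$$\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\mathrm{kl}\big(\tfrac12,\tfrac12+\delta\big)\,\mathbb E_0n_i\le4\delta^2\,\mathbb E_0n_i.$$
Since $\sum_in_i=NT$, the inequalities of Pinsker and Jensen give
$$\frac1K\sum_i\mathbb P_i(A_j(t)=i)\le\frac1K+\delta\sqrt{\frac{2NT}K}\le\frac34.$$
So $R_j\ge\delta T/4$ under some $\mathbb P_i$. This proves Theorem 4.

Both hypotheses of Corollary 1 imply $NT\ge K$, so its rate follows from Theorems 1(ii) and 4. The formula for $K=2$ is (1) with $m=1$.

For $K\ge D$, note that
$$\bar d_j=\sum_{t\le T}f_j(t)\le\sum_{k\ge0:\ 2^k\le\min\{T,D\}}2^kf_j(2^k).$$
The last sum has at most $m+1\le2m$ terms, so its $m$ largest terms carry at least half of it. Use their locations as a grid in (1). Distinct powers of two satisfy $t_l-t_{l-1}\ge t_l/2$, which gives $\Phi_j\ge\bar d_j/4$. ∎

### C.5 PROOF OF THEOREM 5

In instance $\mathcal I_i$, arm $i$ pays $1$ to every agent and all other arms pay $0$.

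**The number of arms.** Choose $i$ uniformly. Until arm $i$ is pulled, the common arms follow a sequence determined by the seeds. So the common arm in slot $t$ equals $i$ with probability at most $t/K$. This gives regret at least $\frac12\min\{T,\lfloor K/2\rfloor\}$ on some instance.

**The diameter.** Let $u$ and $v$ be agents at distance $D$, and let $t\le\lceil D/2\rceil$. The balls $\{d_u<t\}$ and $\{d_v<t\}$ are disjoint. Consider an instance that agrees with $\mathcal I_1$ on the first ball and with $\mathcal I_2$ elsewhere.

On this instance $A_u(t)=A_v(t)$ almost surely. By locality, the common arm in slot $t$ therefore has the same law under $\mathcal I_1$ and $\mathcal I_2$. The two expected losses in that slot sum to at least $1$. Summing over $t$, one of the two instances has regret at least $\frac12\min\{T,\lceil D/2\rceil\}$. ∎
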